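# Local Error Bounds for Lipschitz Dynamics with Application to the Capability of Feedback in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based controllers are usually analyzed on a compact set which the state is known not to leave. Without such a set, the state can grow faster than the dynamics can be learned. Guo asked in 2002 for the critical conditions at which this happens in systems of high dimension. This article answers the question for the almost sure stabilization of $x_{t+1}=f(x_t)+u_t+w_{t+1}$ with unknown $f$ and Gaussian noise, in every dimension $d\ge2$. If the Lipschitz constant of $f$ within distance $r$ of the origin is of order $(\log\log r)^\gamma$, the critical exponent is $\gamma=1/2+1/d$. Below it, one deterministic feedback law stabilizes all systems and tracks bounded references with asymptotically optimal error. Above it, every feedback law fails on some smooth system. We also show that, for Lipschitz constant $L$, the smallest set in which the state can be kept with a prescribed probability has radius $\exp\exp(L^{2d/(d+2)+o(1)})$.

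## 1. Introduction

A controller which learns during operation can compensate the unknown dynamics only near states that it has already visited. Elsewhere, its model error can push the state even further from the data. The basic model for this competition between learning and growth is

$$x_{t+1}=f(x_t)+u_t+w_{t+1},\qquad x_t,u_t,w_t\in\mathbb R^d, \tag{1}$$

with unknown $f$, input $u_t$ and noise $w_t$. For scalar systems with worst-case bounded noise, Xie and Guo (2000) showed that feedback succeeds exactly when a generalized Lipschitz constant of $f$ is below $3/2+\sqrt2$. The first open problem listed by Guo (2002, Section 6) is to find critical conditions for systems of high dimension or high order.

With random noise, the usual requirement is almost sure stability. Its limits are well understood for several parametric classes. To our knowledge, they have not been determined for nonparametric systems with a vector state.

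A related approach is the analysis of Gaussian process regression by Lederer et al. (2021). They bound the uncertainty at a point using only the data in a small ball around it. They also pass from a finite grid to a uniform error bound by Lipschitz continuity. Our controller likewise obtains a uniform error bound by Lipschitz continuity, on a small cube whose location and size it chooses, and we determine how much this choice is worth.

### 1.1 Contribution

We prove that, for every $d\ge2$, the critical growth of the Lipschitz constant in (1) is $(\log\log r)^{\gamma_d}$ with

$$\gamma_d=\frac12+\frac1d .$$

Our sufficient condition and our counterexamples differ only by a power of $\log\log\log r$. The exponent stays above $1/2$ in all dimensions, although a uniform model of an $L$-Lipschitz map needs about $L^d$ grid points.

The proof has two parts. First, we construct a random search which obtains a uniform error bound on a small cube with probability $\exp(-L^{1/\gamma_d+o(1)})$. It guesses coarse models that may be wrong on small sets, and uses them to keep the state near the cube while data is collected. Second, we construct a prior on smooth maps against which no law does substantially better. Its samples consist of anisotropic bumps which satisfy a weighted divergence condition.

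### 1.2 Structure of this article

Section 2 states the problem and reviews earlier work. Section 3 derives the local error bound, and Section 4 constructs the prior. Section 5 turns both into results on control, and Section 6 concludes. All proofs are in the appendices.

### 1.3 Notation

Throughout, $d\ge2$. We write $\|\cdot\|$ for the maximum norm of a vector and the spectral norm of a matrix, and $\mathbb Q(c,\rho)=\{x:\|x-c\|\le\rho\}$. The Lipschitz constant of $f$ on $\mathbb Q(0,r)$ is $L_f(r)$, and $Df$ is the Jacobian. The letter $C$ denotes constants which depend only on $d$ and may change between occurrences.

## 2. Related Work and Background

### 2.1 Feedback Laws and Almost Sure Stabilization

A *feedback law* is a sequence of Borel maps $u_t=\pi_t(x_0,\dots,x_t)$. A *randomized* law may also use a seed which is uniform on $[0,1]$ and independent of the noise. After step $t$, the controller knows the training pair $(x_t,y_t)$, where

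$$y_t=x_{t+1}-u_t=f(x_t)+w_{t+1}.$$

The *nearest neighbor model* of a set of pairs maps $x$ to the output $y_s$ of the closest $x_s$, with ties broken by time.

**Assumption 2.1.** The noise vectors are independent with distribution $\mathcal N(0,\sigma_w^2I_d)$, where $\sigma_w>0$.

**Definition 1.** A class of functions is *almost surely stabilizable* if there is one feedback law such that, for every $f$ in the class and every $x_0$,

$$\sup_{T\ge1}\frac1T\sum_{t=1}^T\|x_t\|^2<\infty\quad\text{a.s.}$$

We study the classes $\mathbb F_\gamma$ of locally Lipschitz maps with $L_f(r)=\mathcal O((\log\log r)^\gamma)$ as $r\to\infty$.

### 2.2 Capability of Feedback

For a scalar system with one unknown coefficient, a nonlinearity of order $|x|^b$ and Gaussian noise, the critical exponent is $b=4$ (Guo, 1997, 2002). Liu and Li (2019) refine this result under the stability criterion of Definition 1. An iterated logarithm also appears in their work, as the critical density of the set on which the known nonlinearity grows slowly.

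For nonparametric uncertainty, the theorem of Xie and Guo (2000) was followed by an impossibility bound for higher order systems (Zhang and Guo, 2002). Liu (2026) characterizes the critical constant of the vector system (1) through a game. These results concern worst-case bounded noise, so the destabilizing function may be chosen together with the noise sequence. They do not limit what can be achieved for each fixed function and almost every noise sequence.

Positive results for random noise, such as those of Portier and Oulidi (2000), use contraction-type assumptions on $f$ and do not identify a limit of feedback.

### 2.3 Error Bounds and Affine Approximation

The bounds of Lederer et al. (2021) concern a function drawn from a Gaussian process prior on a given compact set. We use steps resembling their localization and covering arguments, but none of their theorems.

Several other ideas are borrowed. Searching through candidate controllers goes back to Mårtensson (1985), and exploring only from known states follows Kearns and Singh (2002). The square-summability of affine approximation errors over scales is due to Dorronsoro (1985). Perturbations orthogonal to the current derivative originate with Nash (1954), and related examples limit affine approximation (Li and Naor, 2013). The trace exponential is used as in Ahlswede and Winter (2002).

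## 3. Learning a Uniform Error Bound on a Small Cube

A uniform error bound on a single cube suffices to hold the state, provided that the error and the noise are small compared with the cube. Section 3.1 provides coarse models, and Section 3.2 uses them to collect the data for such a bound.

### 3.1 Models with Small Exceptional Sets

Let $L\ge L_0$ be an integer, where $L_0$ is large depending on $d$, and put

$$m=\lceil3\log_2L\rceil,\qquad q=(d+2)m^2,\qquad \Lambda(L)=L^{1/\gamma_d}(\log L)^{3+d/2}.$$

A *plan* consists of a center $c$, a value $\bar y\in\mathbb R^d$, radii $\rho_i=2^{-i}\rho_0$ and Borel models $g_i:\mathbb Q(c,\rho_i)\to\mathbb R^d$ for $i=0,\dots,q$. The plan *matches* $f$ if $\|f(c)-\bar y\|\le\rho_q$ and, for every $i$,

$$\frac{\operatorname{vol}\{x\in\mathbb Q(c,\rho_i):\|f(x)-g_i(x)\|>\rho_i/16\}}{\operatorname{vol}\mathbb Q(c,\rho_i)}\le\frac{2^{-d}}{12m}. \tag{2}$$

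**Lemma 2.** There is a list of at most $e^{C\Lambda(L)}$ plans such that every $f$ with $L_f(1)\le L$ and $\|f(0)\|\le L$ is matched by one of them. Every plan in the list satisfies

$$\mathbb Q(c,\rho_0)\subseteq\mathbb Q(0,1),\quad \rho_q\ge e^{-C\Lambda(L)},\quad\|\bar y\|\le2L,\quad\sup\|g_i-\bar y\|\le CL\rho_i .$$

The exponent comes from a trade-off. Among $k$ dyadic scales, there is one at which $f$ deviates from affine maps with a mean square slope of only $L/\sqrt k$. Locating a cube at this scale takes about $k$ bits, and a model on it needs about $(L/\sqrt k)^d$ affine pieces. The two costs agree at $k=L^{1/\gamma_d}$.

### 3.2 Uniform Error Bound based on Local Data

The *search with parameters $(L,1)$* starts in $\mathbb Q(0,1)$ and fails as soon as the state leaves this cube. It has three parts.

1. Draw a plan uniformly from the list. Apply an input which is uniform on $\mathbb Q(0,4L)$. Fail unless the new state lies in $\mathbb Q(c,\rho_q/2)$. Set $i=q$.

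2. Perform $L^{d+1}$ rounds. A round starting at $x$ fails if $x\notin\mathbb Q(c,\rho_i)$. Otherwise let $i'=\min\{i+1,q\}$, draw $v$ uniformly from $\mathbb Q(0,\rho_{i'}/2)$, apply $u=c-g_i(x)+v$ and observe $y$.
   - If $\|y-g_i(x)\|\le\rho_i/8$, the round is a *hit*. Replace $i$ by $i'$.
   - Otherwise it is a *miss*. Fail if $i<m$. If $i\ge m$, replace $i$ by $i-m$, draw a new $v$ uniformly from $\mathbb Q(0,\rho_i/2)$ and apply $u=c-\bar y+v$.

3. Apply another input which is uniform on $\mathbb Q(0,4L)$. Put $\rho=\rho_q/4$ and divide $\mathbb Q(c,\rho)$ into $(8L)^d$ equal cubes. If each contains a training input of this search and the new state lies in $\mathbb Q(c,\rho)$, return $(c,\rho,g)$, where $g$ is the nearest neighbor model of the search. Otherwise fail.

The search with parameters $(L,R)$ is obtained by measuring states and inputs in units of $R$.

The second input after a miss is essential. A large model error could send the state into the exceptional set of another model. The additional step spreads the state over a cube that is large enough for (2) to apply again.

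**Theorem 3.** There is a constant $C_*\ge1$, depending only on $d$, such that the following holds with $\epsilon_L=e^{-C_*\Lambda(L)}$.

(i) The search takes at most $3L^{d+1}$ steps and uses inputs of norm at most $CLR$. A returned triple satisfies $\rho\ge4\epsilon_LR$ and $\mathbb Q(c,\rho)\subseteq\mathbb Q(0,R)$.

(ii) Suppose that $L_f(R)\le L$ and $\|f(0)\|\le LR$. Let the noise be a fixed sequence, bounded by $\epsilon_LR$ during these $3L^{d+1}$ steps. Then the search returns a triple with probability at least $\epsilon_L$, and every returned triple satisfies

$$\|f(x)-g(x)\|\le\rho/2\qquad\forall x\in\mathbb Q(c,\rho). \tag{3}$$

Under (3), the input $u=c-g(x)$ keeps the state in $\mathbb Q(c,\rho)$ as long as the noise is bounded by $\rho/2$.

## 4. A Prior that Resists Local Learning

For a converse we need a random map which stays uncertain in all $d$ output directions over $k$ consecutive scales. Independent bumps of slope $k^{-1/2}$ can add up to a slope of order $\sqrt k$ at some points. We choose the bumps so that the total slope is $\mathcal O(\log k)$ everywhere.

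### 4.1 Perturbations Adapted to a Jacobian

Fix integers $j$ and $k\ge2$. Let $M=U\operatorname{diag}(\sigma_1,\dots,\sigma_d)V^T$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_d$, chosen as a Borel function of $M$. Define

$$\lambda_i=\max\{e^{\sigma_i-\sigma_1},1/k\},\qquad\kappa=\lambda_2^{-1/2},\qquad h=2^j\kappa^{-1/d},$$

$$A=hV\operatorname{diag}(\kappa,1,\dots,1),\qquad B=hU\operatorname{diag}(1,\kappa,\dots,\kappa).$$

Since $1\le\kappa\le\sqrt k$, the singular values of $A$ and $B$ lie in $[2^j/\sqrt k,\,2^j\sqrt k]$. Moreover,

$$|\det A|=2^{jd},\qquad|\det B|=\kappa^{d-2}2^{jd}\ge2^{jd}. \tag{4}$$

Put $\omega_1=1$ and $\omega_i=\lambda_i/\lambda_2$ for $i\ge2$, so that $\omega_1=\omega_2=1$ and all $\omega_i\in(0,1]$. Fix a smooth function $\chi$ which equals $1$ on $\mathbb Q(0,1)$ and vanishes outside $\mathbb Q(0,2)$. For each $i$, choose $p(i)\in\{1,2\}\setminus\{i\}$. Let $\Phi(y)$ be the matrix whose $i$-th column is

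$$e_i\,\partial_{p(i)}\big(y_{p(i)}\chi(y)\big)-\omega_i\,e_{p(i)}\,\partial_i\big(y_{p(i)}\chi(y)\big), \tag{5}$$

where the $e_i$ are the coordinate vectors. Then $\Phi=I_d$ on $\mathbb Q(0,1)$. The *bump* with coefficient $\xi\in\mathbb Q(0,1)$ is

$$b(x)=B\,\Phi(A^{-1}x)\,\xi .$$

We measure Jacobians by the potential

$$\Psi(M)=\operatorname{tr}\exp\begin{pmatrix}0&M\\M^T&0\end{pmatrix}=2\sum_{i=1}^d\cosh\sigma_i .$$

**Lemma 4.** There is $c_1>0$, depending only on $d$, such that for all $M,x,\xi$ and all $0\le\eta\le c_1/\sqrt k$,

$$\Psi(M+\eta Db(x))\le(1+C/k)\Psi(M)+d .$$

The elongation $\kappa$ handles the case in which one singular value dominates. The bump must then be almost flat in one entry of the Jacobian, but it may be steeper in others. By (4), this exchange loses no volume.

### 4.2 Construction of the Prior

Let $j_0$ be a power of two which is large depending on $d$. For every *level* $j\ge j_0$, put $k(j)=4\lfloor\log_2j\rfloor$. Two levels belong to the same *cascade* if they have the same value $k$ and are congruent modulo $\lceil3\log_2k\rceil$. Each cascade is finite. Set

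$$C_0=9^d(10d+1)^d,\qquad K=20\cdot8^dC_0,\qquad\eta_k=c_1/(C_0\sqrt k).$$

An index $\iota=(j,z,n)$ consists of a level $j$, an *anchor* $z\in k(j)2^j\mathbb Z^d$ and a vector $n\in\mathbb Z^d$. The coefficients $\xi_\iota$ are independent and uniform on $\mathbb Q(0,1)$.

Each cascade is built from its highest level downwards. At level $j$, with $k=k(j)$, let $F_j$ be $\eta_k$ times the sum of the active bumps of the higher levels of this cascade. For each anchor $z$, form $A,B,\Phi$ from $M=DF_j(z)$. Call $\iota=(j,z,n)$ a *cell* if $\|An\|\le dk2^j$, and put

$$N_\iota(x)=\|A^{-1}(x-z)-n\|,\qquad b_\iota(x)=B\,\Phi\big(A^{-1}(x-z)-n\big)\,\xi_\iota .$$

The cell and its bump are *active* if $N_\iota(0)>4$ and $\|z\|\le2^{j+k}$. The prior is the distribution of

$$f=\sum_{\iota=(j,z,n)\text{ active}}\big(Kk(j)\big)^{1/d}\,b_\iota . \tag{6}$$

**Lemma 5.** Every sample of (6) is smooth, vanishes at the origin and satisfies, for all $r\ge C$,

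$$L_f(r)\le C(\log\log r)^{\gamma_d}(\log\log\log r)^2 . \tag{7}$$

### 4.3 Escape from the Training Data

Under this prior, an observation carries information only about the cells near it. The controller therefore needs many observations at one scale to stop the growth, and the state leaves each scale before they can be collected.

**Theorem 6.** For every $\delta\in(0,1)$ there is $X>0$ with the following property. Consider any feedback law, any fixed noise sequence and any $x_0$ with $\|x_0\|\ge X$. If $f$ is drawn from (6), then

$$P\big(\|x_t\|\ge2^{t/2}\ \ \forall t\ge0\big)\ge1-\delta .$$

## 5. Guarantees and Limits for Control of Unknown Dynamical Systems

Gaussian noise eventually drives the state out of any fixed cube, and the cube found in Section 3 may be far from the reference. Section 5.1 gives a controller which enlarges it. Section 5.2 states the critical exponent, and Section 5.3 treats safe sets.

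### 5.1 Tracking Control Design

Let $(x_t^*)$ be a known bounded reference. Starting from a triple $(c,\rho,g)$, the *tracker* runs through stages $r=\rho,\rho+1,\dots$. It is *interrupted* as soon as the state leaves $\mathbb Q(c,r)$. With $W=r^{1/3}$, stage $r$ has two phases.

*Exploration.* The targets are the points of $c+\mathbb Z^d$ within distance $r-3W$ of $c$. Partition $\mathbb R^d$ into unit boxes. If $x_t$ shares a box with an earlier state $x_s$ of this phase, apply $u_t=\zeta-y_s$, where $\zeta$ is the next unused target. Otherwise apply $u_t=c-g(x_t)$. When no target is left, apply $u_t=c-g(x_t)$ once more. Then replace $g$ by the nearest neighbor model of this phase.

*Regulation.* This phase lasts $T_r=\lceil e^{\sqrt r}\rceil$ steps and uses boxes of side $\tau_r=T_r^{-1/(d+2)}$. Let $\hat f_t$ be the average of the earlier observations of this phase whose states lie in the box of $x_t$. If there are none, let $\hat f_t=g(x_t)$. Apply $u_t=x^*_{t+1}-\hat f_t$ if $\|x_{t+1}^*-c\|\le r/2$, and $u_t=c-\hat f_t$ otherwise.

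The full controller makes *attempts*, numbered by $n\ge\lceil1/\epsilon_{L_0}\rceil$. If attempt $n$ starts at time $t_n$, it runs the search with

$$L_n=\max\{L\ge L_0:\epsilon_L\ge1/n\},\qquad R_n=\max\{e^n,\ \|x_{t_n}\|,\ \log^4(t_n+1)\}.$$

A returned triple is handed to the tracker. A failure or an interruption starts the next attempt.

To obtain a deterministic law, we first apply $u_0=u_1=0$. We then start the controller at $x_2$, using the fractional part of the first coordinate of $x_1$ as its seed.

### 5.2 Probabilistic Stability Analysis

**Theorem 7.** Let Assumption 2.1 hold, and let $f$ be locally Lipschitz with

$$L_f(r)=\mathcal O\left(\frac{(\log\log r)^{\gamma_d}}{(\log\log\log r)^{d+3}}\right). \tag{8}$$

Then, for every $x_0$, the deterministic law of Section 5.1 achieves

$$\sum_{t=1}^T\|x_t-x_t^*-w_t\|^2=\mathcal O\big(T^{d/(d+2)}(\log T)^{2d+6}\big)\quad\text{a.s.} \tag{9}$$

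The law uses no knowledge of $f$ or $\sigma_w$. By (9), its tracking error agrees in time average with $w_t$, which is the error of the controller that knows $f$. Combining this with Theorem 6 gives the main result.

**Corollary 8 (Critical exponent).** Let $d\ge2$ and let Assumption 2.1 hold.

(i) If $\gamma<1/2+1/d$, then $\mathbb F_\gamma$ is almost surely stabilizable. One law works for all such $\gamma$.

(ii) If $\gamma>1/2+1/d$, then $\mathbb F_\gamma$ is not almost surely stabilizable. For every randomized law, every $x_0$ and every $\delta\in(0,1)$, there is a smooth $f\in\mathbb F_\gamma$ for which the state diverges at least exponentially with probability at least $1-\delta$.

### 5.3 Size of Safe Sets

Stability does not bound the transient. To quantify it, consider all $L$-Lipschitz maps with $\|f(0)\|\le L$, all $\|x_0\|\le1$ and all fixed noise sequences with $\|w_t\|\le1$. Let $S(L,\delta)$ be the infimum of the radii $S$ for which one randomized law ensures $P(\sup_t\|x_t\|\le S)\ge1-\delta$ in all these cases.

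**Theorem 9.** For fixed $\delta\in(0,1/2]$ and all sufficiently large $L$,

$$\frac{L^{2d/(d+2)}}{C(\log L)^4}\le\log\log S(L,\delta)\le CL^{2d/(d+2)}(\log L)^{3+d/2}.$$

The very large transients of our controller are therefore unavoidable when only a Lipschitz bound is known.

## 6. Conclusion

We have shown that $1/2+1/d$ is the critical exponent for the almost sure stabilization of (1) in every dimension $d\ge2$. This answers the high-dimensional part of Guo's question for first-order nonparametric systems with Gaussian noise. The same exponent determines the size of safe sets. The range between (7) and (8), which includes the boundary class $\mathbb F_{\gamma_d}$, is not decided here. Systems of higher order are also not covered.

## Appendix A. Proofs for the Local Error Bound

### A.1 Coarse Models

**Proof of Lemma 2.** Divide $\mathbb Q(0,1)$ into dyadic cubes of side $2^{-j}$. On each of them, let $P_j$ be the $L^2$ projection of $f$ onto affine maps. We first recall the proof of Dorronsoro's estimate

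$$\sum_{j\ge0}4^j\int_{\mathbb Q(0,1)}\|f-P_j\|^2\le CL^2. \tag{10}$$

Extend $f-f(0)$ to a compactly supported Lipschitz map $\tilde f$ with $\int\|D\tilde f\|^2\le CL^2$, and split its Fourier transform at frequency $2^j$. Approximate the high frequency part by zero. For the low frequency part, apply the Poincaré inequality twice on each cube. This gives

$$\int_{\mathbb Q(0,1)}\|f-P_j\|^2\le C\int\min\{1,(2^{-j}\|\theta\|)^4\}\,\|\mathcal F\tilde f(\theta)\|^2\,\mathrm d\theta .$$

Since $\sum_j4^j\min\{1,(2^{-j}s)^4\}\le Cs^2$, Plancherel's theorem yields (10).

Put $k=\lceil L^{1/\gamma_d}\rceil$ and $\bar j=k(q+1)$, and let $a\ge0$ be an integer. Draw $c$ uniformly from $2^{-\bar j}\mathbb Z^d\cap\mathbb Q(0,1/2)$. For $1\le j\le\bar j$, a given point lies in $\mathbb Q(c,2^{-j})$ with probability at most $(3\cdot2^{-j})^d$. By (10), some $c$ therefore satisfies

$$\sum_{j=1}^{\bar j}\frac{4^{j+a}}{\operatorname{vol}\mathbb Q(c,2^{-j})}\int_{\mathbb Q(c,2^{-j})}\|f-P_{j+a}\|^2\le CL^2 .$$

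Split this sum into $k$ blocks of $q+1$ consecutive terms. One block, starting at $j_*$, contributes at most $CL^2/k$. Put $\rho_i=2^{-j_*-i}$. By Markov's inequality,

$$\|f-P_{j_*+i+a}\|\le\rho_i/32$$

on $\mathbb Q(c,\rho_i)$ outside a set of relative volume at most $C4^{-a}L^2/k$. Choose the least $a$ for which this bound is at most $2^{-d}/(12m)$. It does not depend on $f$, and

$$2^{ad}\le C(mL^2/k)^{d/2}\le CL^{1/\gamma_d}m^{d/2}.$$

Let $\bar y$ be a nearest point of $2^{-\bar j}\mathbb Z^d$ to $f(c)$. At most $C2^{ad}$ dyadic cubes of side $2^{-a}\rho_i$ meet $\mathbb Q(c,\rho_i)$. On each of them $\|f-\bar y\|\le3L\rho_i$. The projection onto affine maps is bounded in the supremum norm, so $\|P_{j_*+i+a}-\bar y\|\le CL\rho_i$ there.

On one cube, the affine maps obeying this bound have a $\rho_i/32$-net of at most $(CL)^{d(d+1)}$ elements. Replacing every affine piece by an element of a fixed net gives a model $g_i$ which satisfies (2).

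There are at most $e^{C\bar j}$ choices of $(c,j_*,\bar y)$. For each of them there are at most $\exp(C(q+1)2^{ad}\log L)$ choices of models. Both numbers are at most $e^{C\Lambda(L)}$, and $\rho_q\ge2^{-\bar j}$. ∎

### A.2 Uniform Error Bound

**Proof of Theorem 3.** By scaling, we may take $R=1$. Part (i) follows from the definition of the search and Lemma 2 when $C_*$ is large. In part (ii), the noise is then bounded by $\rho/4=\rho_q/16$.

If a triple is returned, each point of $\mathbb Q(c,\rho)$ is within $\rho/(4L)$ of a training input. Hence the nearest neighbor error is at most $\rho/4+\rho/4$, which is (3).

With probability at least $e^{-C\Lambda(L)}$, the plan matches $f$. We condition on such a plan. Since $\|f(x)+w\|\le2L+1$ on $\mathbb Q(0,1)$, the first input makes the state uniform on a cube of radius $4L$ which contains $\mathbb Q(0,1)$. Part 1 thus succeeds with probability $(\rho_q/(8L))^d$. We condition on this event too, so the state is uniform on $\mathbb Q(c,\rho_q/2)$.

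*Distribution at the start of a round.* We claim that every round starts at a state $c+e+v$ with the following properties. The index $i$ and the vector $e$ are determined by earlier draws, $\|e\|\le\rho_i/4$, and $v$ is conditionally uniform on $\mathbb Q(0,\rho_i/2)$.

This is true for the first round. In a round starting at $x$, the residual $y-g_i(x)=f(x)+w-g_i(x)$ does not depend on the new draw. After a hit, it serves as the next $e$, because $\rho_i/8\le\rho_{i'}/4$.

After a miss with $i\ge m$, the intermediate state $x'$ satisfies $\|x'-c\|\le CL\rho_i\le\rho_{i-m}$, so it lies in $\mathbb Q(0,1)$. The next $e$ is $f(x')+w-\bar y$. Its norm is at most $CL^2\rho_i\le\rho_{i-m}/4$, since $2^m\ge L^3$. This proves the claim.

A miss requires $\|f(x)-g_i(x)\|>\rho_i/16$. By (2) and the claim, its conditional probability is at most $1/(12m)$ in every round.

*Completion of the rounds.* Let $V=e^{(q-i)/m}$. A failing miss is also counted as replacing $i$ by $i-m$, and $V$ is set to zero in the rounds after it. Then

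$$E[V_{\mathrm{new}}]\le\Big(e^{-1/m}+\frac{e}{12m}\Big)E[V]+1\le\Big(1-\frac1{4m}\Big)E[V]+1 .$$

Thus $E[V]\le4m$ after every round. A failure gives $V>e^{q/m}\ge L^{d+2}$. The probability of a failure in $L^{d+1}$ rounds is therefore at most $4m/L$.

*Covering the cube.* If there are $\mu$ misses, at most $(m+1)\mu$ rounds start with $i<q$. Since $E[(m+1)\mu]\le L^{d+1}/6$, this number exceeds $L^{d+1}/2$ with probability at most $1/3$.

A round with $i=q$ starts in any given one of the $(8L)^d$ small cubes with conditional probability $(16L)^{-d}$. The probability that there are at least $L^{d+1}/2$ such rounds and some small cube stays empty is at most

$$(8L)^d\exp\big(-L/(2\cdot16^d)\big).$$

For large $L_0$, part 2 is therefore completed with all small cubes visited with probability at least $1/2$. The last input lands in $\mathbb Q(c,\rho)$ with probability $(\rho/(4L))^d$. The product of all these probabilities is at least $e^{-C\Lambda(L)}$. ∎

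## Appendix B. Proofs for the Prior

### B.1 A Single Perturbation

We use the Golden–Thompson inequality, which states that $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for real symmetric $X,Y$ (Golden, 1965; Thompson, 1965). It implies

$$\Psi(M+G)\le e^{\|G\|}\Psi(M). \tag{11}$$

The potential $\Psi$ is also convex, because the trace exponential is convex on symmetric matrices.

**Proof of Lemma 4.** Let $H$ be the Jacobian of $y\mapsto\Phi(y)\xi$ at $A^{-1}x$. Its entries are bounded by $C$. Since $\omega_{p(i)}=1$, the mixed derivatives arising from (5) cancel, and $\sum_i\omega_iH_{ii}=0$.

The matrix $G=\eta U^TDb(x)V$ has entries

$$G_{11}=\frac\eta\kappa H_{11},\quad G_{1l}=\eta H_{1l},\quad G_{i1}=\eta H_{i1},\quad G_{il}=\eta\kappa H_{il}\qquad(i,l\ge2).$$

Because $\lambda_1=1$ and $\lambda_i\kappa^2=\omega_i\le1$ for $i\ge2$, we obtain

$$\sum_i\lambda_iG_{ii}=0,\qquad(\lambda_i+\lambda_l)G_{il}^2\le C\eta^2\quad\forall i,l. \tag{12}$$

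Moreover, $\|G\|\le C\eta\kappa\le1$ if $c_1$ is small.

The potential is invariant under orthogonal transformations on both sides. Apply the Golden–Thompson inequality together with $e^Y\preceq I+Y+Y^2$ for $\|Y\|\le1$. This gives

$$\Psi(M+\eta Db(x))\le\Psi(M)+\sum_i2\sinh(\sigma_i)\,G_{ii}+\sum_{i,l}(\cosh\sigma_i+\cosh\sigma_l)\,G_{il}^2 .$$

We have $|2\sinh\sigma_i-e^{\sigma_1}\lambda_i|\le1+e^{\sigma_1}/k$ and $\cosh\sigma_i\le e^{\sigma_1}\lambda_i$. By (12), the first sum is at most $d(1+e^{\sigma_1}/k)$ and the second is at most $Ce^{\sigma_1}/k$. The result follows from $e^{\sigma_1}\le\Psi(M)$. ∎

### B.2 Lipschitz Constants of Samples

We say that $x$ *touches* the cell $\iota$ if $N_\iota(x)\le3$, and that it is *central* in $\iota$ if $N_\iota(x)\le1/2$. The bump $b_\iota$ vanishes where $N_\iota\ge2$ and equals $B\xi_\iota$ where $N_\iota\le1$.

Consider cells of level $j$, and recall that $k=k(j)$ is large. The following facts come from (4) and the bounds on the singular values of $A$.

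- **(G1)** We have $|N_\iota(x)-N_\iota(x')|\le k2^{-j}\|x-x'\|$. The central points of a cell form a set of volume $2^{jd}$.
- **(G2)** If $N_\iota(x)\le4$, the anchor satisfies $\|x-z\|\le5dk2^j$. For given $x$, this leaves at most $(10d+1)^d$ anchors and $9^d$ cells per anchor, so at most $C_0$ cells.
- **(G3)** Every $x$ is central in some cell of level $j$. Take a nearest anchor $z$ and a nearest integer vector $n$ to $A^{-1}(x-z)$, with ties broken by a fixed rule.
- **(G4)** If $x$ touches an active cell, then $2^j/k\le\|x\|\le2^{j+k+1}$. The lower bound uses (G1) and $N_\iota(0)>4$, and the upper bound uses (G2).

**Proof of Lemma 5.** By (G2) and (G4), the sum (6) is locally finite and vanishes near the origin. Hence it is smooth.

Fix a cascade with parameter $k$ and a point $x$. The second derivatives of $\eta_kb_\iota$ at level $j'$ are bounded by $C\eta_k\|B\|\|A^{-1}\|^2\le Ck2^{-j'}$. Higher levels $j'$ of the cascade of $j$ satisfy $2^{j'}\ge k^32^j$. Summing over them gives

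$$\|DF_j(z)-DF_j(x)\|\le C/k\qquad\text{if }\|z-x\|\le5dk2^j. \tag{13}$$

Suppose that $x$ touches $\nu$ active cells of level $j$, where $1\le\nu\le C_0$. By convexity, and then by (11), (13) and Lemma 4,

$$\Psi\Big(DF_j(x)+\eta_k\sum_\iota Db_\iota(x)\Big)\le\max_\iota\Psi\big(DF_j(x)+\nu\eta_kDb_\iota(x)\big)\le\Big(1+\frac Ck\Big)\Psi(DF_j(x))+C .$$

By (G4), at most $2k$ levels of the cascade contribute at $x$. Starting from $\Psi(0)=2d$, the potential therefore stays below $Ck$. Since $\|M\|\le\log\Psi(M)$, the sum of the maps $\eta_kb_\iota$ over the cascade has a Jacobian of norm at most $C\log k$.

In (6), this sum is multiplied by $(Kk)^{1/d}/\eta_k=Ck^{\gamma_d}$. There are at most $C\log k$ cascades with the same $k$, so together they contribute at most $Ck^{\gamma_d}(\log k)^2$ to $\|Df(x)\|$.

By (G4), all contributing levels lie between $\frac45\log_2\|x\|$ and $\frac54\log_2\|x\|$. They have at most two values of $k$, each at most $C\log\log\|x\|$. This proves (7). ∎

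### B.3 Divergence

**Proof of Theorem 6.** Put $j_1=\max\{2j_0,\lceil8/\delta\rceil\}$ and take $X>10d\,k(j_1)2^{j_1}$.

*Step 1: Reading the coefficients.* We generate the trajectory by reading coefficients only when they are needed. A coefficient whose index is selected using earlier readings, and which has not been read, is uniform and independent of those readings.

By (G2), the level-$j$ cells touched by $x$, together with their matrices $A,B,\Phi$, are determined by $DF_j(z)$ at the anchors with $\|z-x\|\le5dk2^j$. For a higher cell $\iota'$ of the same cascade, (G1) gives

$$|N_{\iota'}(z)-N_{\iota'}(x)|\le5d/k\le1/4 .$$

This cell contributes to $DF_j(z)$ only if $1\le N_{\iota'}(z)\le2$. In that case $x$ touches it and is not central in it.

Induction from high to low levels now gives two conclusions. First, $f(x)$ can be evaluated by reading only the coefficients of the finitely many active cells touched by $x$. Second, the coefficient of a cell in which $x$ is central may be read last. All cells touched by $x$, and the values of all other bumps at $x$, are determined before that reading.

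The same estimate at $x=0$ shows that $DF_j(z)=0$ whenever $\|z\|\le5dk2^j$. Hence the cells with $N_\iota(0)\le4$ are deterministic.

*Step 2: Free levels.* Let $\mathcal G_t$ be generated by the readings for $x_0,\dots,x_{t-1}$. Call a cell *known at time $t$* if one of these states touches it or if $N_\iota(0)\le4$. The known cells and $x_t$ are $\mathcal G_t$-measurable.

Call $x_t$ *free at level $j$* if it is central in no known cell of that level. By (G1) and (G3), it is not free at very high levels. Let $J_t$ be the highest level at which it is free, or $-\infty$ if there is none. The choice of $X$ and (G2) give $J_0\ge j_1$. Define

$$E_t=\max_{s\le t}(J_s+t-s),\qquad Z_t=E_t-J_t,\qquad k_t=k(j_1+t).$$

Then $E_t\ge j_1+t$, $Z_0=0$, and

$$Z_{t+1}=\max\{Z_t+\Delta_t,0\},\qquad\Delta_t=J_t+1-J_{t+1}. \tag{14}$$

Let $\Omega_t\in\mathcal G_t$ be the event that $Z_s\le k_s/2$ for all $s\le t$.

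*Step 3: One transition.* We work on $\Omega_t$ and write $k=k(E_t)\ge k_t$. Every integer $j\in[E_t-3k,E_t+3]$ is a level and satisfies $|k(j)-k|\le4$. This range contains $J_t$.

Each $x_s$ with $s\le t$ is central in a cell of level $J_s+1$ which is known at time $s$. By (G2), it lies within $Ck2^{J_s}$ of the origin or of an earlier state. Since $J_s\le E_t-(t-s)$, summation gives

$$\|x_s\|\le Ck\,2^{E_t-(t-s)}\qquad\forall s\le t. \tag{15}$$

Let $\iota$ be the cell of level $J_t$ given by (G3) for $x_t$. It is not known, so $N_\iota(0)>4$ and $\xi_\iota$ has not been read. Its anchor has norm at most $Ck2^{E_t}$. This is at most $2^{J_t+k(J_t)}$, because $J_t+k(J_t)\ge E_t+k/2-4$. Thus $\iota$ is active, and (G4) gives

$$\|x_t\|\ge2^{E_t-k/2}/k\ge2^{E_t/2}\ge2^{t/2}. \tag{16}$$

Read $\xi_\iota$ last. Before this reading, the cells known at time $t+1$ are determined, and $x_{t+1}$ equals a determined vector plus $(Kk(J_t))^{1/d}B\xi_\iota$. By (4), it is conditionally uniform on a set of volume at least $Kk2^{J_td}$.

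Let $j\in[E_t-3k,E_t+3]$. By (15), states with $t-s\ge4k$ have norm at most $2^j/k(j)$. By (G1), they touch only level-$j$ cells with $N_\iota(0)\le4$. Hence at most $C_0(4k+1)$ cells of level $j$ are known at time $t+1$. Comparing volumes yields

$$P(x_{t+1}\text{ is not free at level }j\mid\mathcal G_t)\le\frac{5C_0}K\,2^{(j-J_t)d}. \tag{17}$$

*Step 4: Summation over time.* For $-1\le l\le k_{t+1}$, the event $\Delta_t\ge l$ implies that $x_{t+1}$ is not free at level $J_t+2-l$. This level is in the range of (17). By the choice of $K$ and since $d\ge2$, we have on $\Omega_t$

$$E\big[2^{\min\{\Delta_t,k_{t+1}\}}\mid\mathcal G_t\big]\le\frac14+\frac{5\cdot4^dC_0}K\sum_{l\ge-1}2^{l(1-d)}\le\frac12 .$$

Put $Y_t=2^{\min\{Z_t,k_t\}}$, and let $\Omega_{-1}$ be the whole space. By (14),

$$E[Y_{t+1}\mathbf 1_{\Omega_t}]\le1+\tfrac12E[Y_t\mathbf 1_{\Omega_{t-1}}].$$

As $Y_0=1$, all these expectations are at most $2$. Markov's inequality gives

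$$P(\Omega_{t-1}\setminus\Omega_t)\le2\cdot2^{-k_t/2}\le\frac8{(j_1+t)^2}.$$

The sum over $t\ge1$ is at most $8/j_1\le\delta$. On the remaining event, (16) holds for all $t$. ∎

## Appendix C. Proofs for Tracking Control

### C.1 Almost Sure Tracking

**Proof of Theorem 7.** We first analyze the law with an independent seed. Almost every noise sequence satisfies $\|w_t\|\le C_w\sqrt{\log(t+1)}$ for all $t\ge1$ and some finite $C_w$. In Steps 1 and 2 we fix such a sequence. The word "large" may then depend on $f$ and $C_w$, but not on the seed.

*Step 1: The tracker.* An exploration phase has at most $3(2r+2)^d$ steps, because every step except the last uses a new target or a new box.

Suppose that the tracker starts at time $t$ with large $\rho$ and

$$\|c\|\le\rho^2,\qquad\log(t+1)\le2\sqrt\rho. \tag{18}$$

Then stage $r$ ends before time $e^{3\sqrt r}$. Hence $W=r^{1/3}$ bounds both the noise during this stage and the Lipschitz constant of $f$ on $\mathbb Q(c,r+1)$.

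A step aimed at a target lands within $3W$ of it, and therefore in $\mathbb Q(c,r)$. The other exploration steps also stay in $\mathbb Q(c,r)$, provided that $\|f-g\|\le r/2$ there.

Suppose that an exploration phase is completed, whatever its initial model was. Every point of $\mathbb Q(c,r+1)$ is within $3W+2$ of a target, and so within $6W+2$ of a training input. The new model thus satisfies

$$\|f-g\|\le9W^2\le r/4\qquad\text{on }\mathbb Q(c,r+1). \tag{19}$$

In the regulation phase, box averages have error at most $2W$. Every new state is therefore within $r/2+r/4+W\le r$ of $c$. By (19), the next exploration phase starts with an adequate model.

Consequently, the tracker can be interrupted only in its first exploration phase. If (3) holds, it is never interrupted.

*Step 2: There are finitely many attempts.* We have $L_n\le\log n$ and $n\le\log R_n$, so $\epsilon_{L_n}R_n\ge\sqrt{R_n}$.

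For large $n$, the search and the first exploration phase together take at most $R_n^{d+1}$ steps. Throughout that many steps, $\log(t+1)\le2R_n^{1/4}$ and the noise is at most $\sqrt{R_n}$. A returned triple has $\rho\ge\sqrt{R_n}$ and thus satisfies (18).

By Step 1, an attempt with large $n$ can end only during these steps. Its last step starts in $\mathbb Q(0,R_n)$. The input is bounded either by Theorem 3(i) or by $R_n$ plus an observation made in this cube. The final state therefore has norm at most $C(\|f(0)\|+(L_f(R_n)+L_n)R_n)$. It follows that

$$R_{n+1}\le R_n\log R_n .$$

This implies $\sqrt{\log R_{n+1}}\le\sqrt{\log R_n}+1/2$. If there are infinitely many attempts, then $R_n\le e^{n^2}$ eventually.

By (8), the integer $L_n'=\max\{L_0,\lceil L_f(e^{n^2})\rceil\}$ satisfies $\Lambda(L_n')=o(\log n)$. Hence $L_n'\le L_n$ for large $n$.

Let $\mathcal A_n$ be the event that attempt $n$ is started and $L_f(R_n)\le L_n$. We have shown that infinitely many attempts force $\mathcal A_n$ for all sufficiently large $n$. On the other hand, for large $n$ and given any history in $\mathcal A_n$, Theorem 3 and Step 1 show that attempt $n$ is the last with probability at least $1/n$. For every large $n'$,

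$$P\Big(\bigcap_{n\ge n'}\mathcal A_n\Big)\le\prod_{n\ge n'}(1-1/n)=0 .$$

By Fubini's theorem, almost surely one tracker runs forever. Its center and starting time are finite, so the estimates of Step 1 apply to all its sufficiently late stages.

*Step 3: Local averages.* We now treat the noise as random. Suppose that $x_s$ is the first state of a regulation phase in its box. Let $\Sigma_{s,l}$ be the sum of $w_{t+1}$ over the first $l$ visits of this phase to the box, or over all visits if there are fewer. For other $s$, put $\Sigma_{s,l}=0$.

The summands are selected predictably and number at most $l$. The exponential supermartingale for Gaussian increments gives

$$P\big(\|\Sigma_{s,l}\|^2>6\sigma_w^2\,l\log(s+l+1)\big)\le2d\,(s+l+1)^{-3}.$$

This is summable over $s$ and $l$. By the Borel–Cantelli lemma, there is an almost surely finite $C'$ such that, in late stages and after $l\ge1$ earlier visits to the box,

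$$\|f(x_t)-\hat f_t\|^2\le2W^2\tau_r^2+C'\,\frac{\log(t+1)}l .$$

In late regulation phases the reference is used, so $x_{t+1}-x^*_{t+1}-w_{t+1}=f(x_t)-\hat f_t$. At most $(4r)^dT_r^{d/(d+2)}$ boxes are visited in stage $r$. Each first visit and each exploration step contributes $\mathcal O(r^2)$ to (9). Summing over $l$ in each box shows that the stage contributes $\mathcal O(r^{d+2}T_r^{d/(d+2)})$.

If $T$ lies in a late stage $r$, then $T\ge T_{r-1}$. Hence $r\le1+\log^2T$ and $T_r=\mathcal O(T)$. Summing over the stages proves (9).

*Step 4: Removing the seed.* For every starting state, (9) holds almost surely for Lebesgue almost every seed. The exceptional pairs of seed and starting state therefore form a Lebesgue null set.

With $u_0=u_1=0$, the pair $(x_1,x_2)$ has a Lebesgue density and is independent of $w_3,w_4,\dots$. The extracted seed and $x_2$ then also have a joint density, so they avoid the exceptional set almost surely. ∎

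### C.2 Critical Exponent and Safe Sets

**Proof of Corollary 8.** For (i), every $f\in\mathbb F_\gamma$ satisfies (8). Apply Theorem 7 with $x_t^*=0$, and the strong law of large numbers to $\|w_t\|^2$.

For (ii), take $X$ from Theorem 6 and choose $a$ with $\|x_0-a\|=X$. Draw $f$ from (6) and use the dynamics $f(\cdot-a)$, which belong to $\mathbb F_\gamma$ by Lemma 5. The shifted state $x_t-a$ obeys (1) with dynamics $f$ and input $u_t-a$.

Theorem 6 applies for every value of the seed and the noise. By Fubini's theorem, some fixed sample $f$ gives $\|x_t-a\|\ge2^{t/2}$ for all $t$ with probability at least $1-\delta$. ∎

**Proof of Theorem 9.** For the upper bound, we may assume that $L$ is an integer. Run searches with parameters $(L,R_n)$, where $R_n=(CL)^{n-1}/\epsilon_L$. If $C$ is large, a failed search ends in $\mathbb Q(0,R_{n+1})$, and Theorem 3(ii) applies to every search.

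Once a triple is returned, apply $u=c-g(x)$ forever. Since $\rho\ge4$, the state remains in $\mathbb Q(c,\rho)$. With probability at least $1-\delta$, this happens within $\bar n=\lceil\epsilon_L^{-1}\log(1/\delta)\rceil$ searches. Thus $S(L,\delta)\le R_{\bar n}$, which gives the upper bound.

For the lower bound, take zero noise and the constant $X$ of Theorem 6 for failure probability $1/4$. Define $r$ by

$$\log\log r=L^{1/\gamma_d}/(\log L)^4 .$$

Since $4\gamma_d>2$, Lemma 5 gives $L_f(r)\le L$ for every sample when $L$ is large.

Let $\Pi_r$ be the coordinatewise projection onto $\mathbb Q(0,r)$. The map $\tilde f(x)=f(\Pi_r(Xx))/X$ is $L$-Lipschitz and vanishes at the origin. Start it at a state of norm $1$. Up to the first exit from $\mathbb Q(0,r)$, the rescaled state $Xx_t$ obeys (1) with dynamics $f$.

By Theorem 6 and Fubini's theorem, every randomized law allows this exit with probability at least $3/4$ for some sample. Hence $S(L,\delta)\ge r/X$. ∎
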